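# A short proof of the feasibility test for convex adjustable robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Malaguti and Monaci showed that feasibility of a first-stage decision in convex Adjustable Robust Optimization (ARO) is decided by the sign of one maximization problem, written with perspectives of convex conjugates. The result concerns real-valued convex functions whose set of attainable right-hand sides is closed. Its proof combines Geoffrion's feasibility theorem with the formula for the conjugate of a sum. We give a proof that uses neither: all dual variables are read off from a single hyperplane. The two elementary facts that we need are proved in full. We also show that the closedness assumption, as printed in the original paper, needs a correction without which the theorem is false.

*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C46.

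*Key words and phrases.* Adjustable Robust Optimization, Convex Inequalities, Theorems of the Alternative.

## 1. Introduction

In an ARO problem, a decision $x\in X$ is fixed, a scenario $\xi\in\Xi$ is observed, and a recourse action $y$ is then chosen. The goal is to solve

$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \inf_{y\in Y(x,\xi)} g_0(x,y).\tag{P}$$

Decomposition methods for (P) must repeatedly test whether a decision $x$ admits, in every scenario, a recourse of cost at most $x_0$. The main theorem of Lefebvre, Malaguti and Monaci (2024, Theorem 1) turns this test into an explicit optimization problem, called the separation problem. We refer to their paper as LMM. Our purpose is to prove their theorem from first principles.

**Notations.** Inequalities between vectors are componentwise, $e$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. Superscripts index vectors, and subscripts index components. The conjugate of a convex function $f:\mathbb R^n\to\mathbb R$ is $f^*(u)=\sup_y\{u^\top y-f(y)\}$. As in LMM, the perspective $tf^*(u/t)$ is defined at $t=0$ by

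$$0f^*(u/0)=\liminf_{u'\to u,\ t'\downarrow0}t'f^*(u'/t').$$

### 1.1. Assumptions

The sets $X\subseteq\mathbb R^{n_X}$ and $\Xi\subseteq\mathbb R^{n_\Xi}$ are arbitrary.

**Assumption 1.** *For each $x\in X$, the functions $g_i|_x=g_i(x,\cdot):\mathbb R^n\to\mathbb R$, $i=0,\dots,m$, are convex, $F(x)$ is a real $m\times n_\Xi$ matrix, and*

$$Y(x,\xi)=\{y\in\mathbb R^n:\ (F(x)\xi)_i+g_i(x,y)\le0,\ i=1,\dots,m\}.$$

LMM also require the $g_i$ to be jointly convex and the entries of $F$ to be convex. We do not need this. When $(x_0,x,\xi)$ is fixed, we abbreviate

$$h_0(y)=g_0(x,y)-x_0,\qquad h_i(y)=g_i(x,y)+(F(x)\xi)_i\quad(i=1,\dots,m),$$

and $h=(h_0,\dots,h_m)$. Thus $y$ is a recourse of cost at most $x_0$ exactly when $h(y)\le0$.

**Assumption 2.** *For all $(x_0,x,\xi)\in\mathbb R\times X\times\Xi$, the set of attainable right-hand sides*

$$Z(x_0,x,\xi)=\{\beta\in\mathbb R^{m+1}:\ h(y)\le\beta\text{ for some }y\in\mathbb R^n\}$$

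*is closed.*

In the version of LMM dated July 12, 2024, this set is printed with $y\in Y(x,\xi)$ in place of $y\in\mathbb R^n$. We read this as a misprint. Their proof dualizes every constraint and minimizes over $\mathbb R^n$, so the set above is the one whose closedness it uses. With the printed set the theorem is false, as Example 2 shows.

### 1.2. Literature review

*1.2.1. Linear case.* Ayoub and Poss (2016) treat separation as a feasibility question and apply Farkas' lemma to obtain a bilinear program. The theorem of LMM extends their result to convex recourse.

*1.2.2. Convex case.* The only proof of this theorem known to us is that of LMM. It obtains multipliers from a feasibility theorem of Geoffrion (1972). It then splits the Lagrangian using the formula for the conjugate of a sum (Rockafellar 1970, Theorem 16.4).

Dual programs of the same shape are studied by Roos et al. (2020) and Zhen et al. (2021), and related Farkas-type results by Boţ and Wanka (2005). One could also deduce the theorem by applying strong duality under Slater's condition (Zhen et al. 2021, Theorem 2) to $\inf\{t:h(y)\le te\}$. That would only move the work into the cited result.

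The ideas behind our proof are classical. Obtaining multipliers for an inconsistent convex system from a hyperplane is the standard route to the theorem of Fan, Glicksberg and Hoffman (1957); see Rockafellar (1970, Section 21). Giving each function its own copy of the variable corresponds to translating each function separately. Rockafellar (1970, Section 30) uses this perturbation to derive a dual program with one conjugate per constraint. Our contribution is to combine the two devices into a direct proof of the theorem of LMM.

### 1.3. Contributions

- Under Assumptions 1–2, we prove the theorem of LMM for any uncertainty set and any normalizing norm. The proof invokes no Lagrangian duality theorem, conjugate sum rule, minimax theorem or relative interior.
- We show that the printed form of Assumption 2 does not suffice, and we identify what the separation problem tests under Assumption 1 alone.

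Section 2 contains the whole proof. Section 3 discusses closedness, and Section 4 concludes.

## 2. Theoretical development: one hyperplane suffices

We begin with two textbook facts, with proofs for completeness. The first is the weakest form of the separating hyperplane theorem, with its usual compactness proof (see Mangasarian 1969, Chapter 3).

**Lemma 1.** *If $C\subseteq\mathbb R^N$ is nonempty and convex and $0\notin C$, then some $a\ne0$ satisfies $a^\top c\ge0$ for all $c\in C$.*

*Proof.* Given finitely many points of $C$, let $p$ be the point of their convex hull nearest to the origin. Then $p\neq0$. For each given point $c$ we have $|p+\tau(c-p)|^2\ge|p|^2$ for $\tau\in[0,1]$, so $p^\top c\ge|p|^2$. Hence any finitely many of the sets $\{a:|a|=1,\ a^\top c\ge0\}$, $c\in C$, have a common point $p/|p|$. These sets are compact, so all of them have a common point. □

The second fact unpacks the perspective notation (cf. Rockafellar 1970, Section 13).

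**Lemma 2.** *If $f:\mathbb R^n\to\mathbb R$ is convex, then $tf^*(u/t)=\sup_y\{u^\top y-tf(y)\}$ for all $t\ge0$ and $u\in\mathbb R^n$.*

*Proof.* For $t>0$ this is the definition of $f^*$. For $t=0$, passing to the limit in $t'f^*(u'/t')\ge u'^\top y-t'f(y)$ gives $0f^*(u/0)\ge\sup_y u^\top y$. If $u\ne0$, both sides are $+\infty$. If $u=0$, equality follows by taking $u'=t'a$ for any $a$ with $f^*(a)$ finite.

To find such an $a$, apply Lemma 1 to $\{(y,r):r\ge f(y)-f(0)+1\}$. This gives $(w,\mu)\ne0$ with $w^\top y+\mu(f(y)-f(0)+1)\ge0$ for all $y$. Taking $y=0$ shows $\mu\ge0$, and $\mu=0$ would force $w=0$. So $\mu>0$ and $f^*(-w/\mu)\le1-f(0)$. □

**Theorem 1** (LMM, Theorem 1)**.** *Let Assumptions 1–2 hold, let $(x_0,x)\in\mathbb R\times X$, and let $\|\cdot\|$ be any norm on $\mathbb R^{m+1}$. The following are equivalent.*

*(i) Every $\xi\in\Xi$ admits some $y\in Y(x,\xi)$ with $g_0(x,y)\le x_0$.*

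*(ii) The value of the following problem is at most zero:*

$$
\begin{aligned}
\sup_{\xi,\lambda,u}\quad&\sigma(\xi,\lambda,u):=-\sum_{i=0}^m\lambda_i\,g_i|_x^*\!\left(\frac{u^i}{\lambda_i}\right)+\sum_{i=1}^m\lambda_i(F(x)\xi)_i-\lambda_0x_0\\
\text{s.t.}\quad&\sum_{i=0}^m u^i=0,\qquad u^0,\dots,u^m\in\mathbb R^n,\\
&\lambda=(\lambda_0,\dots,\lambda_m)\ge0,\qquad\|\lambda\|\le1,\qquad\xi\in\Xi.
\end{aligned}\tag{1}
$$

*Proof.* By Lemma 2, the objective is

$$\sigma(\xi,\lambda,u)=\inf_{y^0,\dots,y^m\in\mathbb R^n}\ \sum_{i=0}^m\left(\lambda_ih_i(y^i)-u^{i\top}y^i\right).\tag{2}$$

Suppose that (i) holds, and let $(\xi,\lambda,u)$ be feasible in (1). Choose $y$ with $h(y)\le0$ and put every $y^i=y$ in (2). This gives $\sigma\le\lambda^\top h(y)\le0$.

Suppose now that (i) fails at $\xi$, that is, $0\notin Z(x_0,x,\xi)$. This set is closed, so it also misses $\delta e$ for some $\delta>0$. Consider

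$$C=\left\{\,(y-y^i,\ t_i-\delta)_{i=0}^m\ :\ y,y^0,\dots,y^m\in\mathbb R^n,\ \ t_i\ge h_i(y^i)\text{ for all }i\,\right\}.$$

The set $C$ is an affine image of a convex set, hence convex. It does not contain the origin, since no $y$ satisfies $h(y)\le\delta e$. Lemma 1 therefore gives $(u^i,\lambda_i)_{i=0}^m\ne0$ such that

$$\Big(\sum_{i=0}^m u^i\Big)^{\!\top}y+\sum_{i=0}^m\left(\lambda_it_i-u^{i\top}y^i\right)\ \ge\ \delta\sum_{i=0}^m\lambda_i\tag{3}$$

for all $y,y^0,\dots,y^m$ and all $t_i\ge h_i(y^i)$. We read off three facts.

- Since $y$ is free, $\sum_iu^i=0$.
- Since each $t_i$ can be arbitrarily large, $\lambda\ge0$.
- We have $\lambda\ne0$. Otherwise the choice $y^i=u^i$, which is allowed because $h_i$ is finite everywhere, would give $\sum_i|u^i|^2\le0$, and so $(u,\lambda)=0$.

Scale $(u,\lambda)$ so that $\|\lambda\|=1$. Then $(\xi,\lambda,u)$ is feasible in (1). Putting $t_i=h_i(y^i)$ in (3) and using (2), we obtain $\sigma(\xi,\lambda,u)\ge\delta\sum_i\lambda_i>0$. Thus (ii) fails. □

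**Example 1** (Linear case)**.** Let $g_i(x,y)=w^{i\top}y+r_i(x)$. The infimum (2) is finite exactly when $u^i=\lambda_iw^i$ for all $i$, and it then equals $\lambda^\top h(0)$. The equality constraint in (1) becomes $\sum_i\lambda_iw^i=0$. We recover the bilinear program in Example 1 of LMM.

Let us compare the two proofs. LMM use one duality theorem to produce $\lambda$ and a second one to produce $u^0,\dots,u^m$. They then pass to perspectives, which is the step corresponding to our Lemma 2. Here both duality theorems are replaced by inequality (3), whose coefficients are already a feasible point of (1). This works because closedness is used first, to gain the margin $\delta$. After that, a non-strict inequality is enough, so we need no information about the closure or the relative interior of $C$.

## 3. The role of the closedness assumption

Assumption 2 entered the proof only through the choice of $\delta$. The same argument therefore describes problem (1) when it is dropped.

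**Corollary 1.** *Under Assumption 1 alone, statement (ii) holds if and only if, for every $\xi\in\Xi$ and every $\delta>0$, some $y\in\mathbb R^n$ satisfies $h(y)\le\delta e$.*

*Proof.* Suppose that such points always exist, and let $(\xi,\lambda,u)$ be feasible in (1). Inserting them in (2) gives $\sigma\le\delta\sum_i\lambda_i$ for every $\delta>0$, so $\sigma\le0$. If no such point exists for some $\xi$ and $\delta$, the proof of Theorem 1 applies from the definition of $C$ onward and shows that (ii) fails. □

Thus (1) always tests approximate feasibility, and closedness turns this into exact feasibility. The printed form of the assumption does not do so, even when recourse is always possible. To see this, we adapt a standard example of a duality gap, usually attributed to Duffin.

**Example 2** (The printed assumption)**.** Let $X=\Xi=\{0\}$, $n=2$, $m=1$, $F=0$ and

$$g_0(x,y)=y_2,\qquad g_1(x,y)=\sqrt{y_1^2+y_2^2}-y_1.$$

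Then $Y(x,\xi)=\{y:y_1\ge0,\ y_2=0\}$. The printed set is

$$\{\beta:\ h(y)\le\beta\text{ for some }y\in Y(x,\xi)\}=[-x_0,\infty)\times[0,\infty),$$

which is closed for every $x_0$. Take $x_0=-1$. Statement (i) fails, because every recourse has cost $0$. However, $h(k,-1)=(0,\sqrt{k^2+1}-k)$ tends to $0$ as $k\to\infty$. So (ii) holds by Corollary 1.

Lemma 1 of LMM offers compactness of the recourse sets as a practical criterion for closedness. This criterion applies to Assumption 2 as stated here, provided that each $x$ has a nonempty recourse set in at least one scenario; see Appendix A.

## 4. Conclusions

For real-valued convex recourse functions with a closed set of attainable right-hand sides, the theorem of LMM follows from separating one convex set from the origin. The normal vector supplies all the dual variables, and the inequality it satisfies shows that their objective value is positive. Without closedness, the same argument characterizes feasibility up to an arbitrarily small violation.

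## Appendix A. Additional proofs

The following standard fact supports the last remark of Section 3. It is not used in the proof of Theorem 1.

**Lemma 3.** *Let Assumption 1 hold with $m,n\ge1$, and let $x\in X$. If $Y(x,\bar\xi)$ is nonempty and bounded for some $\bar\xi$, then $Z(x_0,x,\xi)$ is closed for all $x_0$ and $\xi$.*

*Proof.* The function $\varphi(y)=\max_{1\le i\le m}\{g_i(x,y)+(F(x)\bar\xi)_i\}$ is real-valued and convex, hence continuous. Pick $\bar y\in Y(x,\bar\xi)$ and $R>0$ such that the sphere of radius $R$ about $\bar y$ misses $Y(x,\bar\xi)$. On this sphere, $\varphi\ge\eta$ for some $\eta>0$. Since $\varphi(\bar y)\le0$, convexity gives $\varphi(y)\ge\eta|y-\bar y|/R$ whenever $|y-\bar y|\ge R$.

Now let $h(y^k)\le\beta^k$ with $\beta^k\to\beta$. The values $\varphi(y^k)$ are bounded above, so the sequence $(y^k)$ is bounded. By continuity of $h$, any cluster point $y$ satisfies $h(y)\le\beta$. Hence $\beta\in Z(x_0,x,\xi)$. □
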